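# Rational decisions with limited foresight: a direct existence proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Turrini's Existence Theorem states that every Epistemic Monte-Carlo Tree Game has a Sight-Compatible Epistemic Solution. The original argument goes through four algorithms, whose verification is omitted. We prove the theorem, for finite and infinite games, by one short induction that uses no algorithm. We make explicit the tacit assumption that each believed game offers a move and evaluates its leaves, and we read the recursive definition of a solution as Turrini's worked example does. The proof also yields a three-line procedure that describes all solutions.

## 1 Introduction

A chess player looks a few moves ahead, estimates the positions she finds there, and may set a trap that she expects her opponent to overlook. Turrini [8] models such reasoning by Epistemic Monte-Carlo Tree Games (EMTGs). In these games each player sees a finite part of the future and holds nested beliefs about what later players see and how they value it. A strategy profile in which every move is rational given those beliefs is a Sight-Compatible Epistemic Solution (SCES).

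**The problem.** The main theorem of [8], Theorem 9 in the arXiv version, says that a SCES always exists. Its proof sketch runs four algorithms, which predict moves, join the predictions into paths and compare the paths. The check that the output satisfies the definition is described as lengthy and is left out. That check is delicate when there are ties, since some executions then fail it (Example 9 below). We know of no other proof in the literature.

**Our contribution.** We give a complete proof (Theorem 6), under the well-formedness assumption of Section 3.1 and with the definition read as in Section 3.2. There is no restriction on ties or on the length or branching of the game.

The observation behind the proof is that nested beliefs constrain a profile *separately at each history*, and that each constraint comes from a strictly smaller tree. The profiles meeting all the constraints therefore form a finite product of non-empty sets, and a best element of that product is a solution by definition. There is no construction left to verify.

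As by-products we obtain a procedure describing exactly the set of solutions (Theorem 7) and a bound on its cost in finite games (Proposition 8). The separate hardness claim in [8, Proposition 13] is not treated here.

**Related literature.** The model, the solution concept and the theorem are Turrini's, as is the remark that finite sight makes the nesting stop. The induction follows the familiar pattern of Kuhn's theorem [4], [6, Proposition 99.2], with believed games in place of subgames. Assembling a profile from the first moves of local solutions comes from the games with short sight of Grossi and Turrini [2], which have no opponent modelling.

Recursive opponent models appear earlier in the search algorithm of Carmel and Markovitch [1], and nested beliefs about preferences in Löwe and Pacuit [5]. Keeping all tied alternatives during search, as our procedure does, is an idea found in Sturtevant and Bowling [7]. Halpern and Rêgo [3] obtain equilibria of games with awareness from Nash equilibria of an auxiliary game, for a different solution concept that allows randomisation. Our proofs use none of these results.

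**Paper structure.** Section 2 recalls games with limited foresight. Section 3 adds beliefs, defines the solutions, proves that they exist and computes them. Section 4 concludes.

## 2 Games with limited foresight

**Extensive games.** An extensive game has a finite set $N$ of players and a non-empty prefix-closed set $H$ of sequences of actions, called **histories**. The set $H$ may be infinite. We write $h\unlhd h'$ if $h$ is a prefix of $h'$, and then say that $h'$ extends $h$. We write $h\lhd h'$ if the prefix is strict.

A history is **terminal** if it is infinite or has no strict extension in $H$, and $Z$ is the set of terminal histories. A turn function $t:H\setminus Z\to N$ names the player to move, and player $i$ has a utility function $u_i:Z\to\mathbb R$. A **strategy profile** $\sigma$ assigns to each $h\in H\setminus Z$ an action $\sigma(h)$ with $h\sigma(h)\in H$.

**Trees.** A **tree at $r$** is a finite set $T\subseteq H$ of extensions of $r$ that contains $r$ and every history between $r$ and a member of $T$. A **move** of $T$ at $h\in T$ is an action $a$ with $ha\in T$. A history of $T$ is **inner** if $T$ has a move there, and is a **leaf** otherwise. An inner history is **quasi-terminal** if all its moves lead to leaves.

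A **profile on $T$** is a function $\tau$ choosing a move of $T$ at each inner history. Its **outcome** $o(\tau)$ is the leaf reached from $r$ by following $\tau$. There are only finitely many profiles on a tree.

**Sight and evaluation.** A **sight function** assigns to each $h\in H\setminus Z$ a tree $s(h)$ at $h$. A **forked extension** $s^*$ enlarges each $s(h)$ to a tree $s^*(h)$ whose leaves lie in $Z$. Player $i$ values a leaf $g$ of $s(h)$ by averaging $u_i$ over the terminal histories of $s^*(h)$ that extend $g$. An extensive game equipped with $s$ and $s^*$ is a **Monte-Carlo Tree Game**.

## 3 Nested beliefs and rational decisions

### 3.1 Sights and chains of beliefs

**Example 1 (An indifferent opponent).** Ann plays *out* or *in*. After *in*, Bob plays *left* or *right*. Ann receives 1 from *out*, 2 from *left* and 0 from *right*. Bob always receives 0. Each sees the whole remaining game, and Ann believes that Bob does.

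To decide, Ann first solves the smaller game that she attributes to Bob, in which both moves are optimal. The solution concept of [8] then asks her for the best profile consistent with some solution of that smaller game. This profile is (*in*, *left*), so she plays *in*.

In longer games Ann also has beliefs about Bob's beliefs about later players. These are indexed by chains of histories.

**Definition 2 (History-sequences).** A *history-sequence* is a tuple $q=(h_0,\dots,h_k)$ with $h_0\notin Z$, with $h_0\lhd\dots\lhd h_k$, and with all entries in $s(h_0)$. We write $r(q)=h_k$, and $(q,h)$ for the result of appending $h$ to $q$. The set of history-sequences is $\mathbf Q$.

**Definition 3 (EMTGs).** An *Epistemic Monte-Carlo Tree Game* is a Monte-Carlo Tree Game with two sets attached to each $q=(h_0,\dots,h_k)\in\mathbf Q$. The believed sight $T_q\subseteq s(h_0)$ consists of extensions of $r(q)$. The believed sample $P_q\subseteq Z$ consists of extensions of members of $T_q$. They satisfy:

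- **(Corr)** $T_{(h)}=s(h)$ for every $h\in H\setminus Z$.
- **(Mon)** If $h\in T_q\setminus\{r(q)\}$, then $T_{(q,h)}\subseteq\{g\in T_q: h\unlhd g\}$ and $P_{(q,h)}\subseteq\{z\in P_q:h\unlhd z\}$.

In [8] these sets are written $\mathbf B_H(q)$ and $\mathbf B_P(q)$.

Let $D_q$ be the set of inner histories of $T_q$ other than $r(q)$. The solution concept consults only the **relevant** sequences: $(h)$ is relevant for each $h\in H\setminus Z$, and $(q,h)$ is relevant whenever $q$ is relevant and $h\in D_q$.

**Well-formedness.** Throughout, for each relevant $q$, the set $T_q$ is a tree at $r(q)$ with at least one move, and averaging over $P_q$ gives each of its leaves a value for player $t(r(q))$. We write $\succeq_q$ for the resulting total preorder on leaves.

This assumption is tacit in [8], which treats each belief as an extensive game with a preference relation and evaluates strategies at its root. It cannot simply be dropped: if $s(h)=\{h\}$, no action at $h$ can satisfy Definition 5 below.

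For relevant $q$ and $h\in D_q$, condition (Mon) gives

$$T_{(q,h)}\subseteq T_q\setminus\{r(q)\}. \tag{1}$$

### 3.2 Solving EMTGs

The next two definitions are Definitions 6 and 8 of [8]. By (1), the first is a recursion on $|T_q|$.

**Definition 4 (Nested Beliefs Solution).** Let $q$ be relevant. A profile $\tau$ on $T_q$ is *admissible* if the following holds at each $h\in D_q$.

- **Base step.** If $h$ is quasi-terminal in $T_q$, then $h\tau(h)$ is a $\succeq_{(q,h)}$-best leaf of $T_{(q,h)}$.
- **Induction step.** Otherwise, $\tau$ agrees at $h$ with some Nested Beliefs Solution of $(q,h)$.

A *Nested Beliefs Solution* (NBS) of $q$ is an admissible $\tau$ such that $o(\tau)\succeq_q o(\tau')$ for every admissible $\tau'$.

The wording in [8] needs interpretation at two points, and at both we follow its worked Example 7.

- The recursive condition is imposed only below the root, since $(q,r(q))$ is not a history-sequence. At a quasi-terminal root, the base step of [8] is our final optimality condition.
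- The rival profiles $\tau'$ obey the base step too. Otherwise the theorem would be false. If Bob strictly preferred *right* in our Example 1, every admissible profile would lose to the rival (*in*, *left*).

**Definition 5 (Sight-Compatible Epistemic Solution).** A strategy profile $\sigma$ is a *SCES* if, for each $h\in H\setminus Z$, there is a NBS $\tau$ of $(h)$ with $h\sigma(h)\unlhd o(\tau)$.

For relevant $q$, let

$$M(q)=\{\tau(r(q)) : \tau \text{ is a NBS of } q\}$$

be the set of first moves of its solutions. We abbreviate $M((h))$ to $M(h)$ and $M((q,h))$ to $M(q,h)$. Definition 5 then says that $\sigma(h)\in M(h)$ for every $h\in H\setminus Z$.

**Theorem 6 (Existence Theorem).** *Every well-formed EMTG, finite or infinite, has a SCES.*

*Proof.* Let $q$ be relevant. If $h\in D_q$ is quasi-terminal, then by (Mon) it is the only inner history of $T_{(q,h)}$, so $M(q,h)$ consists of the moves to the best leaves of that tree. The two steps of Definition 4 therefore say the same thing:

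$$\tau\text{ is admissible}\iff \tau(h)\in M(q,h)\text{ for all }h\in D_q. \tag{2}$$

We show that $M(q)\neq\emptyset$ by strong induction on $|T_q|$. For each $h\in D_q$, by (1) and the induction hypothesis, $M(q,h)$ is a non-empty set of moves of $T_q$ at $h$. Choose one move from each of these sets, and any move of $T_q$ at $r(q)$. By (2) this is an admissible profile. The set of admissible profiles is thus non-empty and finite, so one of them has a $\succeq_q$-best outcome among them. That profile is a NBS, and so $M(q)\ne\emptyset$.

Finally, choose $\sigma(h)\in M(h)$ for each $h\in H\setminus Z$. Then $\sigma$ is a SCES. $\square$

The proof uses only that each $\succeq_q$ is a total preorder, so averaging can be replaced by any other way of ranking the leaves. It also applies unchanged to the variant in which a NBS need only withstand changes of its own move at the root, because such changes preserve admissibility.

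#### 3.2.1 Computing all solutions

Condition (2) translates directly into a procedure.

> **Algorithm** $\mathit{Moves}(q)$, for a relevant sequence $q$
>
> 1. For each $h\in D_q$, set $C[h]\leftarrow \mathit{Moves}((q,h))$.
> 2. Let $L$ be the set of leaves of $T_q$ reachable from $r(q)$ using any move of $T_q$ at $r(q)$, and only moves in $C[h]$ at each $h\in D_q$.
> 3. Return the set of first moves on the paths from $r(q)$ to the $\succeq_q$-best members of $L$.

**Theorem 7 (Soundness and Completeness).** *In a well-formed EMTG, $\mathit{Moves}(q)$ terminates and returns $M(q)$ for every relevant $q$. Hence $\sigma$ is a SCES if and only if $\sigma(h)\in\mathit{Moves}((h))$ for all $h\in H\setminus Z$.*

*Proof.* By induction on $|T_q|$, the finitely many calls in line 1 terminate with $C[h]=M(q,h)$. By (2), the outcome of every admissible profile lies in $L$. Conversely, the path to any member of $L$ extends to an admissible profile: at each $h\in D_q$ off the path, choose a move from $M(q,h)$, which is non-empty by the proof of Theorem 6. So $L$ is the set of admissible outcomes. Its best members are the outcomes of the NBSs of $q$, and their first moves form $M(q)$. $\square$

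To measure cost, we count visiting a history of a believed sight, or comparing two of its leaves, as one step.

**Proposition 8.** *In a finite well-formed EMTG with $n$ histories, each of length at most $d$, all the sets $M(h)$ can be computed in a total of $O(|\mathbf Q|)$ steps, and $|\mathbf Q|\le n2^d$. In particular, if $d\le\log_2 n$, a SCES can be computed in $O(n^2)$ steps.*

*Proof.* Run $\mathit{Moves}((h))$ for every $h\in H\setminus Z$. Each relevant $q$ is called exactly once. Apart from its recursive calls, that call takes $O(|T_q|)$ steps, which is $O(|T_q|-1)$ because $|T_q|\ge2$. The history-sequences $(q,h)$, for $q$ relevant and $h\in T_q\setminus\{r(q)\}$, are all distinct. Hence $\sum_q(|T_q|-1)\le|\mathbf Q|$.

A history-sequence is determined by its last entry and a subset of that entry's strict prefixes, of which there are at most $d$. Hence $|\mathbf Q|\le n2^d$. $\square$

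When the beliefs are given as a table, the number of steps is thus linear in the size of the table, whatever the depth. The bound $O((n\log n)^2)$ in [8, Proposition 13] also uses the assumption $2^d\le n$.

Our procedure keeps a set of moves at each history. The algorithms of [8] keep a single predicted move at each $h\in D_q$. They then scan the moves at $r(q)$ and return the first whose predicted outcome is best. The difference matters when there are ties.

**Example 9.** In Example 1, suppose that the algorithms of [8] scan *right* before *left*. They predict *right* for Bob and so return *out* for Ann. Under Definition 4, however, the only NBS at the initial history is (*in*, *left*), so every SCES begins with *in*. An existence proof through those algorithms must therefore also show that a suitable execution can be selected. The proof of Theorem 6 needs no such step.

## 4 Conclusions and further directions

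Sight-Compatible Epistemic Solutions exist in well-formed EMTGs for two elementary reasons: a nested belief concerns a smaller tree, and a finite non-empty set has a best element under any total preorder. The size of the underlying game and the details of Monte-Carlo evaluation play no part.

Example 1 shows that the solution concept is optimistic, since a player expects ties to be resolved in her favour. It would be interesting to compare its predictions with those of cautious variants. Another direction is to find compact descriptions of beliefs under which solutions remain easy to compute in deep games, where $|\mathbf Q|$ can be exponential in the number of histories.

## References

[1] D. Carmel and S. Markovitch. Incorporating opponent models into adversary search. *Proceedings of AAAI*, 1996.

[2] D. Grossi and P. Turrini. Short sight in extensive games. *Proceedings of AAMAS*, 2012.

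[3] J. Y. Halpern and L. C. Rêgo. Extensive games with possibly unaware players. *Proceedings of AAMAS*, 2006. Full version: arXiv:0704.2014.

[4] H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 193–216, 1953.

[5] B. Löwe and E. Pacuit. An abstract approach to reasoning about games with mistaken and changing beliefs. *Australasian Journal of Logic* 6:162–181, 2008.

[6] M. J. Osborne and A. Rubinstein. *A Course in Game Theory*. MIT Press, 1994.

[7] N. Sturtevant and M. Bowling. Robust game play against unknown opponents. *Proceedings of AAMAS*, 2006.

[8] P. Turrini. Computing rational decisions in extensive games with limited foresight. *Proceedings of AAAI*, 2016. Statement numbers refer to arXiv:1502.03683.
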